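# Committee Distortion in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear social choice, voters and candidates are vectors in $d$ dimensions, utilities are inner products, and voters report only rankings. Ge, Kehne, and Vorobeychik showed that the optimal distortion for choosing one winner is $\Theta(\sqrt d)$. We ask how much is gained by keeping $k$ winners and letting each voter use her favorite. Unit-sum utilities suggest that the loss should vanish once $k$ reaches $d$.

It does not. The optimal randomized distortion falls to $\Theta(d^{1/3})$ at $k=d^{2/3}$ and stays there for every larger polynomial $k$. Constant distortion takes $2^{\Theta(d)}$ winners. We determine the whole curve up to constant factors. When the candidate embedding is hidden, the same plateau begins at $k=d^{4/3}$. Deterministic rules stall at $\Theta(\sqrt d)$, which they can reach without reading the ballots. For known embeddings, the exponent $1/3$ holds under every $\ell^p$ normalization with $1\le p\le2$.

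## 1 Introduction

Rankings reveal the order of a voter's preferences but not their strength. *Distortion* (Procaccia and Rosenschein 2006) measures the welfare that this can cost. Classical bounds grow with the number $m$ of candidates, so they say little when the candidates are all possible responses of a language model. Ge, Kehne, and Vorobeychik (2025), henceforth GKV, showed that for linear utilities the dimension $d$ can replace $m$.

Three of their rules first assemble a committee. Maximum coordinate plurality collects one candidate per coordinate, and the two stable lottery rules draw committees of sizes $\sqrt d$ and $2d$. Each rule then keeps a single winner. A recommender system or a provider of personalized models could keep the whole committee and let each user choose.

How many seats make up for not knowing the utilities? For unit-sum utilities, where $m=d$, the problem ends at $k=d$. The linear model has a further regime $d\ll k\ll m$, in which seats far outnumber features but still cover only a small part of the candidate set. We show that in this regime $d$ no longer behaves like a number of candidates.

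**Summary of contributions.** Table 1 gives the optimal distortion for committees of polynomial size. Our main result is the randomized bound for known embeddings (Theorems 4 and 5). It is tight for *every* $k$ once $d^{1/3}$ is replaced by $(d/\lambda)^{1/3}$, where $\binom{d+\lambda}{\lambda}\approx k$. The same is true for unknown embeddings when $k\ge\ln d$ (Theorem 6).

Comparing the two shows what the embedding is worth. For $d^{1/3}\ll D\ll\sqrt d$, distortion $D$ takes about $d/D$ seats with the embedding and about $(d/D)^2$ without it. Appendix A proves by a different argument that the plateau is also $\Theta(d^{1/3})$ under $\ell^p$ normalization, including the $\ell^2$ model of GKV.

| $C$ embedding | Randomized | Deterministic |
|---|---|---|
| Known | $\Theta(\min\{\sqrt d,\,d/k\}+d^{1/3})$ (Thms. 4, 5) | $\Theta(d(d-k)_+/k+\sqrt d)$ (Thms. 1, 2) |
| Unknown | $\Theta(\min\{\sqrt d,\,d/\sqrt k\}+d^{1/3})$ for $k\ge\ln d$ (Thm. 6) | $\Theta(d^2/k+\sqrt d)$ for $k\ge64d$ (Thms. 1, 3) |

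*Table 1: Optimal distortion with $k\le d^{O(1)}$ winners under $\ell^1$ normalization.*

**Further related work.** For unit-sum utilities, the optimal committee distortion is $\Theta(1+m(m-k)/k)$ for deterministic rules (Caragiannis et al. 2017) and $\Theta(\min\{\sqrt m,m/k\})$ for randomized rules (Borodin et al. 2022). These give the first terms in the first row of Table 1. Ge et al. (2026) study our objective for linear utilities when voters can be queried in arbitrary directions, which identifies their distribution. We are not aware of earlier distortion bounds for committees in the linear model.

Choosing a good subset *without* votes is studied through regret-minimizing sets (Nanongkai et al. 2010) and alignment portfolios (Kim et al. 2026). Barvinok's (2014) polytope approximations already imply the vote-free bound in Theorem 2, up to a constant factor in the committee size. For polynomial $k$ that bound is $O(\sqrt d)$, and Theorem 1 shows that going below it requires randomization.

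Our randomized rules build on stable lotteries (Cheng et al. 2020), which Ebadian et al. (2024) brought to distortion. Lemma 6 is a variant of the reweighted stability used by Charikar et al. (2025). Nguyen, Song, and Lin (2025) use a related fixed point. Our lower bounds follow Boutilier et al. (2015) in hiding a few intense voters among indifferent ones. They use nearly disjoint sets, as do lower bounds for sketching valuations (Badanidiyuru et al. 2012).

## 2 Model and Preliminaries

We use the model of GKV, with $d\ge2$. The voters $V$ and candidates $C$ are finite lists of vectors, and $u_v(c)=v^\top c$. Superscripts denote coordinates. There are two assumptions.

- **Non-negativity and normalization.** All vectors lie in the simplex $\Delta_d$, whose center is $\mu=(1/d,\dots,1/d)$.
- **Expressiveness.** Every voter lies in $\mathrm{Cone}(C)$, and hence in the convex hull $\mathrm{CH}(C)$.

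Each voter reports a strict ranking $\succ_v$ consistent with $u_v$, breaking ties arbitrarily. A rule returns a possibly random committee $W\subseteq C$ with $|W|\le k$. It sees $d$, $k$, and the rankings. In the *known* setting it also sees the candidate vectors.

Write $\mathbb E_v$ for the average over voters, and set
$$u_v(W)=\max_{c\in W}u_v(c),\qquad \mathrm{UW}(W)=\mathbb E_v\,u_v(W),\qquad h_v=u_v(C)\le1 .$$
Let $\mathrm{OPT}=\max_{|W|\le k}\mathrm{UW}(W)$. The *distortion* $\mathrm D_k(f)$ is the supremum of $\mathrm{OPT}/\mathbb E_{W\sim f}\mathrm{UW}(W)$ over all $d$-dimensional instances.

**The scale of a committee.** Let $N_r=\binom{d+r}{r}-1$, so that $N_1=d$. Let $\lambda$ be the largest $r\in[d]$ with $N_r\le k$, and put $\lambda=1$ if $k<d$. Standard binomial estimates give
$$(1+d/\lambda)^\lambda\le k+1\ \text{ if }k\ge d,\qquad k\le(2ed/\lambda)^{2\lambda}\ \text{ if }\lambda<d. \tag{1}$$
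Thus $\lambda=O(1)$ for polynomial $k$, and $\lambda=\Omega(d)$ exactly when $k=2^{\Omega(d)}$.

Put $\lambda'=\max\{1,\lfloor\lambda/2\rfloor\}\ge\lambda/3$. If $\lambda\ge2$, then
$$N_{\lambda'}+d\le k\qquad\text{and}\qquad N_{\lambda'}/k\le 2/d. \tag{2}$$
The first inequality follows from $N_{r+1}-N_r\ge d$. The second follows from $(N_\lambda+1)/(N_{\lambda'}+1)=\prod_{j=\lambda'+1}^{\lambda}(1+d/j)\ge d/2$.

**Committees that need no votes.** GKV obtain the following guarantee from their uniform projection. We also record the size of the support.

**Lemma 1.** *There is a lottery $q$, depending only on $C$, whose support $B$ has size at most $d$ and which satisfies $\mathbb E_{c\sim q}u_v(c)\ge1/d$ for all $v\in\mathrm{CH}(C)$.*

*Proof.* The point $x\in\mathrm{CH}(C)$ of least Euclidean norm satisfies $v^\top x\ge\|x\|_2^2\ge1/d$. By Carathéodory's theorem, it is a mixture of at most $d$ candidates. ∎

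**Definition 1 (Coordinate Committees).** For each nonzero $z\in\mathbb Z_{\ge0}^d$, fix $c_z\in\arg\max_{c\in C}z^\top c$. Let $\hat C_r=\{c_z:\|z\|_1\le r\}$, so that $|\hat C_r|\le N_r$. Write $a_i=c_{e_i}$.

The set $\hat C_1$ is the one used by maximum coordinate plurality. These committees serve a voter best, in relative terms, when she has the most to gain.

**Lemma 2.** *Let $v\in\mathrm{CH}(C)$, $h=h_v$, and $H_v=\{i:v^i\ge h/2\}$.*

*(a) $u_v(\hat C_r)\ge\min\{h/2,\ rh^2/4\}$.*

*(b) $1\le|H_v|\le2/h$, every $i\in H_v$ has $u_v(a_i)\ge h^2/4$, and $\sum_{i\in H_v}u_v(a_i)\ge h/2$.*

*Proof.* Let $c^*$ be the voter's favorite. Note that $0<h\le\max_iv^i$.

(a) Let $z=\lfloor2v/h\rfloor$ coordinatewise, which is nonzero. If $\|z\|_1\le r$, then
$$v^\top c_z\ge\tfrac h2z^\top c_z\ge\tfrac h2z^\top c^*\ge v^\top c^*-\tfrac h2=\tfrac h2 .$$
Otherwise choose an integer vector $0\le w\le z$ with $\|w\|_1=r$. Since $v\in\mathrm{CH}(C)$,
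$$v^\top c_w\ge\tfrac h2w^\top c_w\ge\tfrac h2w^\top v\ge\tfrac{h^2}4w^\top w\ge\tfrac{rh^2}4 .$$

(b) The size bounds follow from $\max_iv^i\ge h$ and $\|v\|_1=1$. The $i$th coordinate of $a_i$ is at least $v^i$ and at least $(c^*)^i$. Hence $u_v(a_i)\ge\max\{(v^i)^2,\ v^i(c^*)^i\}$. Finally, the coordinates outside $H_v$ contribute at most $h/2$ to $v^\top c^*$. ∎

For $r\le d$, let $T_r=\hat C_r\cup B$. Since $u_v(T_r)\ge1/d$, part (a) gives
$$h_v\le2\sqrt{d/r}\;u_v(T_r). \tag{3}$$

**Hard instances.** An *$(s,t)$-family* is a family of $s$-element sets whose pairwise intersections have size at most $t$. We use the Gilbert–Varshamov and Reed–Solomon constructions.

**Lemma 3.** *(a) For integers $Q\ge2$ and $1\le t<s$, there is an $(s,t)$-family of at least $(Qt/(es))^t$ sets on $sQ$ points.*

*(b) For prime $Q$ and $0\le t<Q$, there is a $(Q,t)$-family of $Q^{t+1}$ sets on $Q^2$ points.*

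*Proof.* For (a), choose graphs of functions $[s]\to[Q]$ greedily. Each choice rules out at most a $\binom stQ^{-t}$ fraction of the functions. For (b), take the graphs of the polynomials of degree at most $t$ over $\mathbb F_Q$. ∎

**Lemma 4.** *Suppose $[d]$ carries an $(s,t)$-family of $L\ge k$ sets, and let $\varepsilon=t/s+Ls/(kd)$. Even with known embeddings, every rule has distortion at least $1/(k/L+\varepsilon)$. If $L\ge2k$, every deterministic rule has distortion at least $1/\varepsilon$.*

*Proof.* Let $c_j$ be uniform on the $j$th set, and let $C=\{c_1,\dots,c_L,\mu\}$. There are $L$ voters, and voter $j$ reports a fixed ranking consistent with the vector $c_j$. For $I\subseteq[L]$ of size $k$, place voter $j$ at $c_j$ if $j\in I$ and at $\mu$ otherwise. The rule's input does not depend on $I$.

The committee $C_I=\{c_j:j\in I\}$ has total utility at least $k/s$. Any committee $W$ has total utility at most
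$$|W\cap C_I|/s+kt/s^2+L/d .$$
So $W$ attains at most a fraction $|W\cap C_I|/k+\varepsilon$ of the optimum. For uniformly random $I$, the first term has mean at most $k/L$. If the rule is deterministic and $L\ge2k$, some $I$ makes that term zero. ∎

Exact indifference is not needed here, since $(1-\tau)\mu+\tau c_j$ orders the candidates as $c_j$ does for every $\tau\in(0,1]$. The next construction does use arbitrary tie-breaking.

**Lemma 5.** *Let $b=\min\{k,d-1\}$. With unknown embeddings, every rule has distortion at least $\frac13\sqrt{bd/k}$, and every deterministic rule has distortion at least $bd/(2k)$.*

*Proof.* Take $L\ge b$ voters and candidates $c_0,\dots,c_L$. Voter $j$ ranks $c_j$ first, $c_0$ second, and the rest by index. Put $c_0=\mu$, and let $I\subseteq[L]$ have size $b$. For $j\in I$, place voter $j$ and $c_j$ together at one of $e_1,\dots,e_b$, using each vector once. For $j\notin I$, place voter $j$ at $\mu$ and $c_j$ at $e_d$.

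A committee $W$ attains at most a fraction $|W\cap C_I|/b+L/(bd)$ of the optimum. For the first claim, take $I$ uniformly at random and $L=\lceil\sqrt{kbd}\rceil$. For the second, take $L=2k$ and choose $C_I$ disjoint from $W$. ∎

## 3 Deterministic Rules

We start with what deterministic rules cannot do. Throughout, a lower bound of constant order needs no proof, since distortion is at least 1.

**Theorem 1.** *Even with known embeddings, every deterministic rule $f$ has*
$$\mathrm D_k(f)=\Omega\Big(\frac{d(d-k)_+}{k}+\frac{\sqrt d}{1+\log_dk}+\sqrt{\frac d{\log 2k}}\Big).$$

*Proof.* The first term is the unit-sum bound of Caragiannis et al. (2017), applied with $C=\{e_1,\dots,e_d\}$. For the others we use Lemma 4 with $L=2k$.

For the second term, let $d\ge16$, choose a prime $Q\in[\sqrt d/2,\sqrt d]$, and set $t=\lceil4\log_dk\rceil$. We may assume $t<Q$. Lemma 3(b) supplies $Q^{t+1}\ge2k$ sets, and $\varepsilon\le(2t+2)/\sqrt d$.

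For the third, set $t=\lceil\log_22k\rceil$ and $K=\lfloor\sqrt{d/(6t)}\rfloor$, and assume $K\ge2$. Lemma 3(a) with $s=Kt$ and $Q=6K$ supplies at least $2^t\ge2k$ sets, and $\varepsilon\le2/K$. ∎

**Theorem 2.** *With known embeddings, some deterministic rule has distortion $O(d(d-k)_+/k+\sqrt{d/\lambda})$. For $k\ge2d$, this rule ignores the ballots.*

*Proof.* If $k\ge2d$, return $T_{\lambda'}$. It has at most $k$ members, by (2) when $\lambda\ge2$ and directly when $\lambda=1$. Then (3) gives the bound.

Otherwise $\lambda=1$. We will compare with $\mathbb E_vh_v\ge\mathrm{OPT}$, so we may discard seats and assume $k\le d$.

Restrict the profile to $B$, and take its $\min\{k,|B|\}$ members of highest plurality score. At least a $k/d$ fraction of the voters then get utility at least $1/d$, so the distortion is at most $d^2/k$. This suffices when $k\le7d/8$ or $d$ is bounded.

We may therefore assume $7d/8<k\le d$ and $j:=\lceil4\sqrt d\rceil\le d/8$. We build $W$ in two parts.

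For each voter, take the shortest prefix of her ranking with $q$-mass at least $1/(2\sqrt d)$. A sample of $j$ draws from $q$ misses this prefix with probability at most $e^{-2}<1/4$. So some set of at most $j$ candidates meets the prefixes of three quarters of the voters, and we put it in $W$. By Lemma 1, each of these voters satisfies
$$1/d\le h_v/(2\sqrt d)+u_v(W).$$
In particular, $u_v(W)\ge1/(2d)$ if $h_v\le d^{-1/2}$.

Fill the other $k-j$ seats by plurality score in the profile restricted to $\hat C_1$. All but a fraction $\delta=(d-k+j)/d\le1/4$ of the voters get their favorite in $\hat C_1$. By Lemma 2(b), they have $u_v(W)\ge h_v^2/4$.

At least half of the voters have both guarantees, and each of them gets at least $1/(4d)$. Thus $\mathrm{UW}(W)\ge1/(8d)$. Also $\mathbb E_vh_v\le\delta+2\sqrt{\mathrm{UW}(W)}$ by Jensen's inequality. The distortion is at most $8d\delta+2\sqrt{8d}=O(d-k+\sqrt d)$. ∎

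Can a rule compete with $T_{\lambda'}$ when it cannot locate it? Theorem 1 of Jiang, Munagala, and Wang (2020) gives, for any profile, a committee $W$ of size at most $k$ such that each candidate is ranked above all of $W$ by less than a $32/k$ fraction of the voters. Let $f_{\mathrm{SC}}$ return such a committee.

**Theorem 3.** *Let $k\ge64d$. Then $\mathrm D_k(f_{\mathrm{SC}})=O(d^2/k+\sqrt{d/\lambda})$. With unknown embeddings, every deterministic rule has distortion $\Omega(d^2/k)$.*

*Proof.* The lower bound is Lemma 5. A union bound over $B$ shows that at least half of the voters have $u_v(W)\ge1/d$. A union bound over $T_{\lambda'}$, together with (3), gives
$$\mathrm{OPT}\le2\sqrt{d/\lambda'}\;\mathrm{UW}(W)+64N_{\lambda'}/k .$$
Divide by $\mathrm{UW}(W)\ge1/(2d)$ and use $N_{\lambda'}/k\le\max\{d/k,2/d\}$. ∎

Theorems 2 and 3 are therefore tight for polynomial $k$. By (1), they are within a factor $O(\sqrt{\log(2d/\lambda)})$ of optimal for larger $k$.

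## 4 Randomized Rules

How much can randomization help? Suppose a hidden $1/K$ fraction of the voters could each get utility $1/K$, so that the optimum is about $K^{-2}$. Guessing who they are yields welfare about $K^{-3}$, and so does the guarantee of Lemma 2. The other voters supply $1/d$. These quantities balance at $K=d^{1/3}$.

**Theorem 4.** *Even with known embeddings, every rule $f$ has*
$$\mathrm D_k(f)=\Omega\big(\min\{\sqrt d,d/k\}+(d/\lambda)^{1/3}\big).$$

*Proof.* For the first term, let $k\le d$ and $K=\lfloor\min\{\sqrt d,d/k\}\rfloor$. Lemma 4 with $L=Kk$ singletons gives distortion at least $K/2$.

For the second, we may assume that $x=d/\lambda$ exceeds a large constant. Put
$$t=16\lambda,\qquad K=\lfloor(x/16)^{1/3}\rfloor,\qquad s=Kt,\qquad Q=K^2 .$$
Then $sQ=K^3t\le d$, and Lemma 3(a) supplies at least $(K/e)^t\ge x^{4\lambda}$ sets. By (1) we have $k\le x^{3\lambda}$, so we can take $L=Kk$. Now $\varepsilon=1/K+K^2t/d\le2/K$, and Lemma 4 gives distortion at least $K/3$. ∎

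Both matching upper bounds draw $k$ candidates independently from a suitable lottery $\pi$. Let $P_v(c)$ be the $\pi$-mass of the candidates that $v$ ranks at or above $c$.

**Lemma 6.** *(a) For any continuous real functions $(F_c)_{c\in C}$ on lotteries, some $\pi$ satisfies $\max_cF_c(\pi)=\sum_c\pi_cF_c(\pi)$.*

*(b) Let $\phi:[0,1]\to\mathbb R_{\ge0}$ be continuous and nonincreasing. Every lottery satisfies $\sum_c\pi_c\phi(P_v(c))\le\int_0^1\phi$ for every $v$. Some lottery, depending only on the rankings, satisfies $\mathbb E_v\phi(P_v(c))\le\int_0^1\phi$ for every $c$.*

*Proof.* For (a), apply Kakutani's theorem to the map that sends $\pi$ to the set of lotteries supported on $\arg\max_cF_c(\pi)$. In (b), the first sum is a lower Riemann sum of $\phi$. The last claim then follows from (a) with $F_c=\mathbb E_v\phi(P_v(c))$. ∎

Let $y_v$ be the expected utility of $v$ for $k$ independent draws from $\pi$, and put $\zeta_v(c)=1/(kP_v(c))\in(0,\infty]$. Since $1-(1-P)^k\ge kP/(1+kP)$,
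$$u_v(c)\le(1+\zeta_v(c))\,y_v\qquad\text{whenever }\zeta_v(c)<\infty. \tag{4}$$

**Definition 2 (Stable Sampling).** For $K\ge1$, the rule $f_K$ returns $k$ independent draws from the lottery given by Lemma 6(b) for $\phi(t)=\min\{1,(Kkt)^{-2}\}$.

This lottery satisfies
$$\mathbb E_v\min\{1,\zeta_v(c)^2/K^2\}\le\frac2{Kk}\qquad\text{for all }c\in C. \tag{5}$$
It serves most voters well. The next lemma says what is needed for the rest.

**Lemma 7.** *Let $K\ge(d/\lambda)^{1/3}$, and suppose $f$ runs $f_K$ with probability at least $1/3$. Let $x_v$ be the expected utility of $v$ under $f$, and suppose that $X:=\mathbb E_vx_v=\Omega(1/d)$ on every instance. Then $\mathrm D_k(f)=O(K)$ if either $K\ge\sqrt d$, or every instance admits numbers $\delta_v\ge0$ with*
$$h_v\le O\big(Kx_v+\sqrt{x_v/\lambda}\big)+\delta_v\quad\text{for all }v,\qquad\mathbb E_v\delta_v=O(K/d). \tag{6}$$

*Proof.* Let $W^*$ be optimal, and let $M$ be the set of voters with $\zeta_v(c)>K$ for some $c\in W^*$. Summing (5) over $W^*$ shows that $M$ holds at most a $2/K$ fraction of the voters. By (4), every other voter has $u_v(W^*)\le3(K+1)x_v$. Hence
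$$\mathrm{OPT}\le3(K+1)X+\mathbb E_v[h_v\mathbf 1_{v\in M}].$$
If $K\ge\sqrt d$, the last term is at most $2/K\le2K/d=O(KX)$. Under (6), Cauchy–Schwarz bounds it by
$$O\big(KX+\sqrt{X/(K\lambda)}+K/d\big).$$
This is $O(KX)$, because $1/(K\lambda)\le K^2/d=O(K^2X)$. ∎

### 4.1 Known Candidate Embeddings

When the embedding is known, the coordinate committees provide (6) directly.

**Definition 3 (Coordinate Sampling Rule).** Let $K=\min\{\sqrt d,d/k\}+(d/\lambda)^{1/3}$. The rule $f_{\mathrm{CS}}$ does each of the following with probability $1/3$:

1. Run $f_K$.
2. Draw one candidate from $q$.
3. Return $\hat C_\lambda$ if $k\ge d$. If $k<d$, return $a_i$ for $k$ independent uniform indices $i\in[d]$.

**Theorem 5.** *For all $k$, $\ \mathrm D_k(f_{\mathrm{CS}})=O(\min\{\sqrt d,d/k\}+(d/\lambda)^{1/3})$.*

*Proof.* The second branch gives $X\ge1/(3d)$. By Lemma 7 we may assume $K<\sqrt d$, and then $K\ge d/k$. We verify (6) with $\delta_v=0$. For $k\ge d$, this is Lemma 2(a).

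Let $k<d$, so that $\lambda=1$. In the third branch, some index lands in $H_v$ with probability at least $\frac12\min\{1,k|H_v|/d\}$. The first such index is uniform on $H_v$. By Lemma 2(b), its candidate has mean utility at least $\max\{h_v^2/4,\ h_v/(2|H_v|)\}$. Therefore
$$3x_v\ge\min\{h_v^2/8,\ kh_v/(4d)\},$$
which gives (6). ∎

### 4.2 Unknown Candidate Embeddings

Without the embedding, neither $q$ nor $\hat C_r$ is available. A second application of Lemma 6 replaces $q$. The square in (5) lets $f_K$ itself replace $\hat C_r$.

**Definition 4 (Pure Sampling Rule).** Let $K=\min\{\sqrt d,d/\sqrt k\}+(d/\lambda)^{1/3}$. With probability $1/2$, the rule $f_{\mathrm{PS}}$ runs $f_K$. Otherwise it returns $k$ independent draws from the lottery given by Lemma 6(b) for
$$\psi(t)=\min\Big\{1,\ \frac1{12d}\Big(1+\frac1{kt}\Big)\Big\}.$$

**Theorem 6.** *For $k\ge\ln d$, the optimal distortion with unknown embeddings is*
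$$\Theta\big(\min\{\sqrt d,d/\sqrt k\}+(d/\lambda)^{1/3}\big),$$
*and $f_{\mathrm{PS}}$ attains it.*

*Proof.* The lower bound combines Lemma 5 and Theorem 4. For the upper bound we check the hypotheses of Lemma 7.

Consider the second branch. If it gives $v$ expected utility at most $1/(12d)$, then (4) implies $u_v(c)\le\psi(P_v(c))$ for all $c$. By Lemma 1, such a voter has $\mathbb E_{c\sim q}\psi(P_v(c))\ge1/d$. By Markov's inequality, the fraction of such voters is at most
$$d\int_0^1\psi\le\frac1{12}\Big(1+\frac{1+\ln(12dk)}k\Big)\le\frac{3+\ln12}{12}<\frac12 .$$
Hence $X\ge1/(48d)$.

We may now assume $K<\sqrt d$, so that $K\ge d/\sqrt k$. It remains to verify (6). From here on, $y_v\le2x_v$ and $\zeta_v$ refer to $f_K$.

Suppose $\lambda\ge2$. Let $\delta_v=1$ if $\zeta_v(c)>1$ for some $c\in\hat C_{\lambda'}$, and let $\delta_v=0$ otherwise. By (5) and (2),
$$\mathbb E_v\delta_v\le2KN_{\lambda'}/k\le4K/d .$$
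If $\delta_v=0$, then $u_v(\hat C_{\lambda'})\le2y_v$ by (4), and Lemma 2(a) gives (6).

Suppose instead that $\lambda=1$. Write $\zeta_i=\zeta_v(a_i)$, and let
$$\delta_v=\sum_{i=1}^d\min\{1,\zeta_i^2/K^2\}.$$
By (5), $\mathbb E_v\delta_v\le2d/(Kk)\le2K/d$. Only voters with $\delta_v<h_v$ need further argument. For them $\delta_v<1$, so no term of the sum is truncated and $\sum_i\zeta_i^2<K^2h_v$.

If $\zeta_i\le1$ for some $i\in H_v$, then (4) and Lemma 2(b) give $y_v\ge h_v^2/8$. Otherwise, the same two facts and Cauchy–Schwarz give
$$\frac{h_v}2\le\sum_{i\in H_v}u_v(a_i)\le2y_v\sum_{i\in H_v}\zeta_i\le2y_v\sqrt{\frac2{h_v}\cdot K^2h_v}=2\sqrt2\,Ky_v .$$
In both cases (6) holds. ∎

## 5 Conclusion

Polynomially many winners reduce the distortion of linear social choice from $\sqrt d$ to $d^{1/3}$, and no further. Knowing the embedding does not change this limit, but it reduces the number of seats needed to reach it from $d^{4/3}$ to $d^{2/3}$.

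Our deterministic bounds leave a gap of $O(\sqrt{\log(2d/\lambda)})$ for superpolynomial $k$. For unknown embeddings, we have not treated randomized rules with $k<\ln d$ or deterministic rules with $k<64d$. All of our bounds concern information, and we make no claims about running time.

## References

Badanidiyuru, A.; Dobzinski, S.; Fu, H.; Kleinberg, R.; Nisan, N.; and Roughgarden, T. 2012. Sketching Valuation Functions. *SODA*.

Barvinok, A. 2014. Thrifty Approximations of Convex Bodies by Polytopes. *International Mathematics Research Notices*. arXiv:1206.3993.

Bhaskara, A.; Mahabadi, S.; and Vakilian, A. 2023. Tight Bounds for Volumetric Spanners and Applications. arXiv:2310.00175.

Borodin, A.; Halpern, D.; Latifian, M.; and Shah, N. 2022. Distortion in Voting with Top-t Preferences. *IJCAI*.

Boutilier, C.; Caragiannis, I.; Haber, S.; Lu, T.; Procaccia, A. D.; and Sheffet, O. 2015. Optimal Social Choice Functions: A Utilitarian View. *Artificial Intelligence*.

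Caragiannis, I.; Nath, S.; Procaccia, A. D.; and Shah, N. 2017. Subset Selection via Implicit Utilitarian Voting. *JAIR*.

Charikar, M.; Lassota, A.; Ramakrishnan, P.; Vetta, A.; and Wang, K. 2025. Six Candidates Are Often Enough to Win a Voter Majority. *STOC*.

Cheng, Y.; Jiang, Z.; Munagala, K.; and Wang, K. 2020. Group Fairness in Committee Selection. *ACM TEAC*.

Ebadian, S.; Kahng, A.; Peters, D.; and Shah, N. 2024. Optimized Distortion and Proportional Fairness in Voting. *ACM TEAC*.

Ge, L.; Halpern, D.; Kehne, G.; and Vorobeychik, Y. 2026. Linear Social Choice with Few Queries: A Moment-Based Approach. arXiv:2603.19510.

Ge, L.; Kehne, G.; and Vorobeychik, Y. 2025. Optimized Distortion in Linear Social Choice. arXiv:2510.20020.

Jiang, Z.; Munagala, K.; and Wang, K. 2020. Approximately Stable Committee Selection. *STOC*. arXiv:1910.14008.

Kim, C. W.; Moondra, J.; Nahavandi, R.; Perrault, A.; Tambe, M.; and Gupta, S. 2026. Many Preferences, Few Policies: Compact Portfolios for Multi-Objective LLM Alignment. arXiv:2604.04144.

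Nanongkai, D.; Das Sarma, A.; Lall, A.; Lipton, R. J.; and Xu, J. 2010. Regret-Minimizing Representative Databases. *PVLDB*.

Nguyen, T.; Song, H.; and Lin, Y.-S. 2025. A Few Good Choices. arXiv preprint.

Procaccia, A. D.; and Rosenschein, J. S. 2006. The Distortion of Cardinal Preferences in Voting. *Cooperative Information Agents*.

## Appendix A: Results Under $\ell^p$ Normalization

Fix $p\in[1,2]$. Voters and candidates are now non-negative vectors of $\ell^p$ norm 1, we still require $V\subset\mathrm{Cone}(C)$, and the embedding is known. We show that the optimal distortion is $\Theta(d^{1/3})$ whenever $5d\le k\le d^{O(1)}$.

### A.1 Impossibilities

For $p>1$, a uniform voter has too much utility to serve as a decoy. We give each voter a second group of candidates to absorb her norm.

**Theorem 7.** *Fix $\kappa\ge1$. If $k\le d^\kappa$, every rule has distortion $\Omega_\kappa(d^{1/3})$.*

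*Proof.* Let $t=\lceil4\kappa\rceil$, and choose a prime $K$ with $3K^3\le d\le24K^3$. For large $d$ we have $K\ge(t+1)^2$ and $K^t\ge k$. Lemma 3(b) gives a $(K,t)$-family $A_1,\dots,A_L\subseteq[K^2]$ with $L=Kk$. Put $G_{jj'}=|A_j\cap A_{j'}|+1$. Then $G_{jj}=K+1$, and $1\le G_{jj'}\le t+1$ for $j\ne j'$.

Use three disjoint blocks of coordinates: $[K^2]\cup\{0\}$, then $[K^2]\times[K]$, then a block $Z$ of size $K^3$. Let $\xi_j$ be the indicator of $A_j\cup\{0\}$. Let $\eta_j$ and $\mu_Z$ be the uniform probability vectors on $A_j\times[K]$ and on $Z$. The candidates are
$$c_j=\xi_j/\nu_1,\qquad c_{j,i}=(\eta_j+e_i)/\nu_2\qquad(j\in[L],\ i\in Z),$$
where $\nu_1=(K+1)^{1/p}$ and $\nu_2\in[1,2]$ are the normalizing constants.

For $\gamma$ between $\gamma_-=t+1$ and $\gamma_+=(K+1)/(t+1)$, define
$$w_j(\gamma)=\gamma\nu_1\xi_j+\nu_2K^3(\eta_j+\mu_Z)\in\mathrm{Cone}(C).$$
Its inner product with $c_{j'}$ is $\gamma G_{jj'}$, and with $c_{j',i}$ it is $G_{jj'}$. So one ranking is consistent with every such $\gamma$: first $c_j$, then the $c_{j,i}$, then the other $c_{j'}$, then the other $c_{j',i}$. The last two groups are sorted by decreasing $G_{jj'}$.

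Choose $I\subseteq[L]$ of size $k$ uniformly at random. Voter $j$ is the normalization of $w_j(\gamma_+)$ if $j\in I$, and of $w_j(\gamma_-)$ otherwise. All these vectors have $\ell^p$ norm $\Theta(K^{1+2/p})$. We may therefore compute with the unnormalized vectors and lose only a constant factor.

The committee $\{c_j:j\in I\}$ has total utility $\Omega_t(kK^2)$. Call voter $j$ *served* if the rule picks $c_j$ or some $c_{j,i}$. At most $k$ voters are served, and their identities are independent of $I$. Each has expected utility at most $(K+1)(\gamma_+/K+\gamma_-)=O_t(K)$. An unserved voter gets at most $K+1$ if she is in $I$, and at most $(t+1)^2$ otherwise. The expected total is $O_t(kK)$, so the distortion is $\Omega_t(K)$. ∎

### A.2 Positive Results

Put $K=d^{1/3}$. There is a set $T\subseteq C$ of size at most $5d$ such that $g_v:=u_v(T)$ satisfies, for every possible voter $v$,
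$$g_v\ge v^ic^i\ \ (i\in[d],\,c\in C),\qquad g_v\ge\|v\|_1/d,\qquad h_v\le\sqrt{2d}\,g_v. \tag{7}$$
For the first property, include $\hat C_1$. For the second, rescale all vectors to $\ell^1$ norm 1, include the set $B$ from Lemma 1, and note that $\|c\|_1\ge1$.

For the third, we use the volumetric spanner argument of Bhaskara, Mahabadi, and Vakilian (2023). Work in the span of $C$. Include candidates $b_1,\dots,b_{3d}$, with repeats allowed, that maximize the determinant of $\Sigma=\sum_ib_ib_i^\top$. Since $\sum_ib_i^\top\Sigma^{-1}b_i\le d$, one of them, say $b$, has $b^\top\Sigma^{-1}b\le1/3$. Replacing $b$ by $c$ multiplies the determinant by
$$(1-b^\top\Sigma^{-1}b)(1+c^\top\Sigma^{-1}c)+(b^\top\Sigma^{-1}c)^2 .$$
Maximality forces $c^\top\Sigma^{-1}c\le1/2$. Hence $(v^\top c)^2\le\frac12v^\top\Sigma v\le2d\,g_v^2$.

The main step limits how much two voters with the same ranking can differ.

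**Lemma 8.** *If possible voters $w$ and $v$ are consistent with the same ranking, then for every $c\in C$,*
$$u_w(c)-Kg_w\le2Ku_v(c)+3K^2g_v .$$

*Proof.* Call the left side $\theta$, assume $\theta>0$, and put $\beta=K^{-2/p}$. At most $K$ coordinates of $w$ exceed $K^{-1/p}$. Set them to zero to obtain $w'$. By (7), $w'^\top b\ge\theta$ for every $b$ ranked at or above $c$. Since $\|w'\|_\infty^{2-p}\le K\beta$, Hölder's inequality gives
$$\theta\le w'^\top c\le K\beta\,\|w\|_p^{p-1}\|c\|_p=K\beta,\qquad\|w'\|_2^2\le K\beta .$$
If $u_v(c)\ge\beta/2$, we are done. If $\|v\|_1\ge K^2\beta$, then $K^2g_v\ge K\beta$ by (7), and again we are done.

Assume neither holds. Then $p>1$, and Hölder's inequality gives $1\le\|v\|_1^{2-p}\|v\|_2^{2(p-1)}$. Therefore
$$\big(\|v\|_2^2/\|v\|_1\big)^{p-1}\ge1/\|v\|_1>\beta^{p-1},$$
so $\|v\|_2^2>\beta\|v\|_1\ge\beta$.

Write $v=\sum_{b\in C}\alpha_bb$ with $\alpha_b\ge0$, and note that $\sum_b\alpha_b\le\|v\|_1$. Let $\alpha$ be the total weight on candidates ranked above $c$. Then
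$$\|v\|_2^2=\sum_b\alpha_bu_v(b)\le\alpha h_v+\tfrac\beta2\|v\|_1\le\alpha h_v+\tfrac12\|v\|_2^2,$$
so $\alpha\ge\|v\|_2^2/(2h_v)$. On the other hand,
$$\alpha\theta\le w'^\top v\le\|w'\|_2\|v\|_2\le\sqrt K\,\|v\|_2^2 .$$
Hence $\theta\le2\sqrt K\,h_v\le2\sqrt{2Kd}\,g_v\le3K^2g_v$. ∎

**Theorem 8.** *If $k\ge5d$, some randomized rule has distortion at most $8d^{1/3}$.*

*Proof.* Let $U_v(c)$ be the supremum of $(u_w(c)-Kg_w)_+$ over all possible voters $w$ consistent with the ranking of $v$. It depends only on that ranking and on $C$. By Lemma 8,
$$u_v(c)-Kg_v\le U_v(c)\le2Ku_v(c)+3K^2g_v. \tag{8}$$
Let $\phi(t)=(1-t)^{Kk}$, and apply Lemma 6(a) to $F_c(\pi)=\mathbb E_v[U_v(c)\phi(P_v(c))]$. With probability $1/2$ the rule returns $T$, and otherwise it returns $k$ independent draws from $\pi$. Its expected welfare is $(G+Y)/2$, where $G=\mathbb E_vg_v$ and $Y=\mathbb E_vy_v$.

Candidate $c$ is the favorite of $v$ among the draws with probability
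$$(1-P_v(c)+\pi_c)^k-(1-P_v(c))^k\ge k\pi_c\,\phi(P_v(c)).$$
Thus $\sum_c\pi_cu_v(c)\phi(P_v(c))\le y_v/k$. Lemma 6(b) also gives $\sum_c\pi_c\phi(P_v(c))\le1/(Kk)$. The upper bound in (8) now yields
$$\max_cF_c(\pi)=\sum_c\pi_cF_c(\pi)\le(2KY+3KG)/k .$$

Bernoulli's inequality gives $1-\phi(P)\le K(1-(1-P)^k)$, so $u_v(c)(1-\phi(P_v(c)))\le Ky_v$. With the lower bound in (8), this shows
$$u_v(c)\le Ky_v+Kg_v+U_v(c)\phi(P_v(c)).$$
Apply this to each voter's favorite in an optimal committee $W^*$, and average over voters:
$$\mathrm{OPT}\le KY+KG+\sum_{c\in W^*}F_c(\pi)\le3KY+4KG\le8K\cdot\frac{G+Y}2 .\qquad∎$$
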